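# Mean Field Variational Inference Overestimates Predictive Variance by a Squared Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean Field Variational Inference (MFVI) shrinks the marginal variances of a Gaussian posterior. Odgers et al. (2026) proved that, in conjugate Bayesian Linear Regression, it nevertheless overestimates the predictive variance on average over the training inputs. Their proof, and a later one by Harvey et al. (2026), pass through eigenvalues and a convexity inequality. We give a proof that uses neither. Exchanging one diagonal matrix for another inside a trace shows that the excess variance is a squared norm of the covariance error. This proves the theorem at full strength, and also gives the exact gap and the case of equality. The same argument applies to every Gaussian variational family in which the precision can be moved towards the prior precision.

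## 1 Introduction

Variational Inference (VI) replaces a posterior by the member of a tractable family that is closest to it in reverse Kullback–Leibler (KL) divergence. In Gaussian MFVI, the family consists of the Gaussians with diagonal covariance. If the exact posterior is Gaussian with covariance $\Sigma$, the optimal diagonal covariance $S^*$ satisfies $S^*_{pp}\le\Sigma_{pp}$ in every coordinate (Margossian and Saul, 2023).

For predictions, the comparison can reverse. The main theorem of Odgers et al. (2026, Theorem 3.7) states that, in linear regression with a spherical prior, $x^\top S^*x$ is at least $x^\top\Sigma x$ on average over the training inputs. We show that this follows in one line from the condition that defines $S^*$: the matrix $\Sigma^{-1}(S^*-\Sigma)$ has zero diagonal.

**Illustrative example.** Take the two training inputs $\pm(1,1)^\top$, noise variance $2$ and a standard normal prior. The posterior precision $A=\Sigma^{-1}$, the MFVI covariance and the error $\Delta=S^*-\Sigma$ satisfy

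$$
A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
S^*=\frac12 I,\qquad
\Delta=\frac16\begin{pmatrix}-1&2\\2&-1\end{pmatrix},\qquad
A\Delta=\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

At either input, the predictive variance is $1$ under MFVI and $2/3$ under the exact posterior. The excess, $1/3$, equals $\operatorname{Tr}(\Delta A\Delta)$. Theorem 3.2 shows that the excess is always a positive multiple of this squared norm.

**Contributions.**

- We prove the theorem of Odgers et al. by a single trace calculation. The only inequality in it is $v^\top Av\ge0$. The calculation also gives the gap exactly (Theorem 3.2).
- We show that the argument does not need a formula for $S^*$, so it extends to structured variational families (Theorem 4.1).

## 2 Related Work

**Proofs of the overestimation theorem.** We know of two earlier proofs. Both start, as ours does, from the standard formula $S^*_{pp}=1/A_{pp}$.

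Odgers et al. (2026) diagonalise $\Sigma$ and express $S^*_{pp}$ and $\Sigma_{pp}$ as weighted harmonic and arithmetic means of its eigenvalues. The inequality between these means gives $\operatorname{Tr}S^*\le\operatorname{Tr}\Sigma$. They then prove $\operatorname{Tr}(AS^*)=P$, where $P$ is the dimension, and finish with a trace calculation. We take from them the idea of writing the Gram matrix as the posterior precision minus the prior precision.

Harvey et al. (2026, Section 4.1) give an alternative proof, which they base on the Schur–Horn theorem and a generalisation of Jensen's inequality. They also extend the result to a low-rank plus diagonal covariance family (their Section 4.2).

**Variance shrinkage.** The inequality $S^*_{pp}\le\Sigma_{pp}$ has other proofs, by Schur complements (Trippe et al., 2019, Appendix F.8), by the spectrum of the correlation matrix (Margossian and Saul, 2023, Theorem 3.1), or by Cauchy–Schwarz. Any of these can replace the harmonic means in the proof of Odgers et al. That proof still has two parts, a shrinkage lemma and a trace calculation. Ours is a trace calculation alone, arranged so that its result is a square.

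**Approximate inverses.** The zero-diagonal condition is an instance of Galerkin orthogonality. In numerical linear algebra, conditions of this kind are familiar as the normal equations for a sparse approximate inverse in a weighted Frobenius norm (Kolotilina and Yeremin, 1993; Axelsson, 1994). The orthogonality is therefore classical. Our contribution is to apply it to the difference between the prior covariance and $S^*$.

## 3 The Excess Predictive Variance is a Squared Norm

**Problem Statement.** We use the model

$$
y=\theta^\top x+\epsilon,\qquad \epsilon\sim N(0,\sigma^2),\qquad \theta\sim N(0,\alpha^{-1}I),
$$

with $\sigma^2,\alpha>0$. The training inputs $x_1,\dots,x_N\in\mathbb R^P$ are the rows of $X$, the outputs form the vector $Y$, and $\hat p$ is the empirical distribution of the inputs. The matrix $X$ is arbitrary. It need not be centred or have full rank.

**True Posterior.** The exact posterior is $N(\mu,\Sigma)$, where $\mu=\sigma^{-2}\Sigma X^\top Y$ and

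$$
A:=\Sigma^{-1}=\sigma^{-2}X^\top X+\alpha I .
$$

The matrix $A$ is positive definite, and its definition can be rewritten as

$$
\sigma^{-2}X^\top X=(I-\alpha\Sigma)A. \tag{1}
$$

**The variational posterior.** The divergence from $q=N(m,S)$ to the exact posterior satisfies

$$
2D_{KL}\big(q\,\|\,N(\mu,\Sigma)\big)=(m-\mu)^\top A(m-\mu)+\operatorname{Tr}(AS)-\log\det S+\text{const}. \tag{2}
$$

MFVI minimises (2) over all $m$ and all positive diagonal $S$. We write $(m^*,S^*)$ for the minimiser and $\Delta=S^*-\Sigma$ for the covariance error. The minimiser is well known (see, e.g., Margossian and Saul, 2023), and is found one coordinate at a time.

**Lemma 3.1 (The MFVI residual has zero diagonal).** *We have $m^*=\mu$ and $S^*_{pp}=1/A_{pp}$. Hence $A\Delta=AS^*-I$ has zero diagonal.*

At an input $x$, the exact and MFVI predictive variances are $x^\top\Sigma x$ and $x^\top S^*x$. Including the observation noise adds $\sigma^2$ to both and leaves their difference unchanged.

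### 3.1 Analysis of the Predictive Gap

We now state the theorem and give its one-line argument. Appendix A writes out every step, including Lemma 3.1.

**MFVI overestimates by the square of its error.** The inequality below is Theorem 3.7 of Odgers et al. (2026).

**Theorem 3.2.** *For every $X$ and all $\sigma^2,\alpha>0$,*

$$
\mathbb E_{x\sim\hat p}\left[x^\top\Sigma x-x^\top S^*x\right]
=-\frac{\alpha\sigma^2}{N}\operatorname{Tr}(\Delta A\Delta)\le0,
$$

*with equality if and only if $X^\top X$ is diagonal.*

Since $A\Delta$ has zero diagonal, $\operatorname{Tr}(DA\Delta)=0$ for every diagonal $D$. After applying (1), we may therefore exchange the diagonal matrix $I$ for the diagonal matrix $\alpha S^*$:

$$
\boxed{\;
\frac1{\sigma^2}\sum_{n=1}^N x_n^\top\Delta x_n
=\operatorname{Tr}\big((I-\alpha\Sigma)A\Delta\big)
=\operatorname{Tr}\big((\alpha S^*-\alpha\Sigma)A\Delta\big)
=\alpha\operatorname{Tr}(\Delta A\Delta)\ge0 .\;}
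$$

**The three covariances form a right triangle.** To see why the exchange works, give matrices the inner product $\langle U,V\rangle=\operatorname{Tr}(U^\top AV)$. Lemma 3.1 says that $S^*$ is the orthogonal projection of $\Sigma$ onto the diagonal matrices. The prior covariance $\alpha^{-1}I$ is also diagonal, so $\Sigma$, $S^*$ and $\alpha^{-1}I$ form a triangle with a right angle at $S^*$. By (1), the excess predictive variance is proportional to $\langle\alpha^{-1}I-\Sigma,\,S^*-\Sigma\rangle$. This is the inner product of the hypotenuse with a leg, which equals the squared length of that leg.

## 4 Structured Variational Posteriors also Overestimate

This section is not needed for Theorem 3.2. It identifies the property of MFVI that the proof uses.

**One direction of optimality is enough.** The exchange above discards the term $\operatorname{Tr}((I-\alpha S^*)A\Delta)$. This term is the derivative of (2) as the variational precision moves in a straight line towards the prior precision. At an optimum it is nonnegative whenever the family permits that move.

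**Theorem 4.1.** *Let the prior be $N(0,\Lambda^{-1})$ with $\Lambda$ positive definite, so that $A=\Sigma^{-1}=\sigma^{-2}X^\top X+\Lambda$. Let $\mathcal K$ be a set of symmetric positive definite matrices such that*

$$
(1-t)K+t\Lambda\in\mathcal K\qquad\text{for all }K\in\mathcal K,\ t\in[0,1]. \tag{3}
$$

*Suppose $(m^*,S^*)$ minimises (2) subject to $S^{-1}\in\mathcal K$, and put $\Delta=S^*-\Sigma$. Then*

$$
\mathbb E_{x\sim\hat p}\left[x^\top\Sigma x-x^\top S^*x\right]
\le-\frac{\sigma^2}{N}\operatorname{Tr}(\Lambda\Delta A\Delta)\le0 .
$$

**Families that are covered.** For a diagonal prior, (3) holds for precisions that are a positive diagonal matrix plus a positive semidefinite matrix of bounded rank. It also holds for precisions with any prescribed off-diagonal zeros, such as diagonal, block-diagonal and banded ones. The low-rank plus diagonal covariance family, as parametrised by Harvey et al. (2026), is of the second kind. In it, the last $P-k$ parameters are independent given the first $k$, which means that the lower right block of the precision is diagonal.

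**Shrinkage is not required.** Take $P=2$, $\Lambda=I$, $A=2I$ and $\mathcal K=\{\operatorname{diag}(c,1):c>0\}$. Then $S^*=\operatorname{diag}(1/2,1)$, so $\operatorname{Tr}S^*>\operatorname{Tr}\Sigma$ and $\operatorname{Tr}(AS^*)\ne P$. Neither intermediate fact of the original proof carries over to this family, yet Theorem 4.1 applies.

**The condition on the prior cannot be dropped.** Take the inputs $\pm(1,0)^\top$, $\sigma^2=2$ and $\Lambda=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. The mean field family now violates (3). The matrix $A$ is the one in Section 1, and at both inputs the MFVI variance $1/2$ is below the exact variance $2/3$.

## 5 Conclusion

In conjugate linear regression with a spherical prior, the MFVI covariance is an orthogonal projection of the exact covariance onto a subspace that contains the prior covariance. The average excess predictive variance on the training inputs is proportional to the squared projection error, which proves the theorem of Odgers et al. As in their theorem, the conclusion concerns this average. It does not compare the two variances at each individual input.

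## Impact Statement

This work simplifies and extends a mathematical result about an existing method. It introduces no new algorithm or data.

## Appendix A: Proofs of Results

### A.1 The MFVI residual has zero diagonal

**Lemma 3.1 (restated).** *We have $m^*=\mu$ and $S^*_{pp}=1/A_{pp}$, and $A\Delta$ has zero diagonal.*

*Proof.* For $S=\operatorname{diag}(d_1,\dots,d_P)$, the objective (2) is, up to a constant,

$$
(m-\mu)^\top A(m-\mu)+\sum_{p=1}^P\left(A_{pp}d_p-\log d_p\right).
$$

The first term has its unique minimum at $m=\mu$. The $p$th summand has derivative $A_{pp}-1/d_p$, so its unique minimum is at $d_p=1/A_{pp}$. Thus $(A\Delta)_{pp}=A_{pp}S^*_{pp}-1=0$. ∎

### A.2 MFVI overestimates by the square of its error

**Theorem 3.2 (restated).** *We have $\mathbb E_{\hat p}[x^\top\Delta x]=\frac{\alpha\sigma^2}{N}\operatorname{Tr}(\Delta A\Delta)\ge0$, with equality if and only if $X^\top X$ is diagonal.*

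*Proof.* The matrix $I-\alpha S^*$ is diagonal and $A\Delta$ has zero diagonal, so their product has trace zero. Using $\sum_n x_nx_n^\top=X^\top X$, then (1), and then subtracting this zero trace,

$$
\frac N{\sigma^2}\,\mathbb E_{\hat p}[x^\top\Delta x]
=\operatorname{Tr}(\sigma^{-2}X^\top X\Delta)
=\operatorname{Tr}\big((I-\alpha\Sigma)A\Delta\big)
=\alpha\operatorname{Tr}(\Delta A\Delta).
$$

As $\Delta$ is symmetric, the last trace is the sum of $v^\top Av\ge0$ over the columns $v$ of $\Delta$. This proves the inequality.

Since $A$ is positive definite, the sum vanishes exactly when $S^*=\Sigma$. This happens exactly when $A$, or equivalently $X^\top X$, is diagonal. ∎

### A.3 Structured variational posteriors

**Theorem 4.1 (restated).** *Under (3), every minimiser satisfies $\mathbb E_{\hat p}[x^\top\Delta x]\ge\frac{\sigma^2}{N}\operatorname{Tr}(\Lambda\Delta A\Delta)\ge0$.*

*Proof.* Write $S=S^*$, $H=\Lambda-S^{-1}$ and $K_t=S^{-1}+tH$. By (3), $K_t\in\mathcal K$ for $t\in[0,1]$. By optimality of $S$, the function

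$$
F(t)=\operatorname{Tr}(AK_t^{-1})+\log\det K_t
$$

attains its minimum over $[0,1]$ at $t=0$. Since $-HS=I-\Lambda S$ and $AS-I=A\Delta$,

$$
0\le F'(0)=-\operatorname{Tr}(ASHS)+\operatorname{Tr}(HS)=\operatorname{Tr}\big((I-\Lambda S)A\Delta\big).
$$

Now $\sigma^{-2}X^\top X=(I-\Lambda\Sigma)A=(I-\Lambda S)A+\Lambda\Delta A$. Multiplying on the right by $\Delta$ and taking traces gives

$$
\frac N{\sigma^2}\,\mathbb E_{\hat p}[x^\top\Delta x]=F'(0)+\operatorname{Tr}(\Lambda\Delta A\Delta)\ge\operatorname{Tr}(\Lambda\Delta A\Delta).
$$

Writing $\Lambda=LL^\top$, the last trace equals $\operatorname{Tr}\big((\Delta L)^\top A(\Delta L)\big)\ge0$. ∎
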